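# Relation Composition, Standard Attention and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozachinskiy et al. (2025) proved that one-layer softmax Transformers need polynomial size to compose two binary relations, even with infinite precision. They left open whether a constant number of layers helps. We connect this question to the matrix multiplication exponent $\omega$. On $n$ tokens, two layers of standard attention solve the task and its quotient variant with size $n^{1/2-1/\omega+o(1)}$. This is polynomially below what one layer requires, and it shows that extending the lower bound to two layers would prove $\omega>2$.

For relations with sufficiently large integer weights, we prove lower bounds and matching constructions. The optimal exponent for the width of a two-layer Transformer is determined exactly by rectangular matrix multiplication. With narrow heads, the optimal product of the numbers of layers, heads and tokens is $n^{\omega/2\pm o(1)}$. In particular, constant-depth standard Transformers of size $n^{o(1)}$ solve the weighted task if and only if $\omega=2$. The lower bounds allow infinite precision and arbitrary positional encodings.

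## 1 Introduction

**Can depth replace higher-order attention?** In *binary relation composition*, two Boolean $m\times m$ matrices are spread over $n=m^2$ tokens, and each token must output one entry of their Boolean product. Kozachinskiy et al. [1] used the split VC dimension to show that one layer of standard attention needs size $n^{\Omega(1)}$ for this task. One layer of their Strassen attention, or of triangular attention [2], solves it with constant size. They chose the task because, unlike function composition, it seemed to resist every constant number of standard layers. We ask how far their lower bound extends in this direction.

**Known limitations.** Communication complexity gives one-layer lower bounds at bounded precision [3, 4], and the method of [1] removes the precision assumption. Chen, Peng and Wu [5] handle several layers for causally masked Transformers of bounded precision. Dooley et al. [6] bound the split VC dimension of a fixed multi-layer real-valued Transformer by $O(n^6)$. These results do not decide what two unmasked layers can do for relation composition.

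**Known constructions.** Transformers can multiply adjacency matrices with embedding dimension $O(m)$ when tokens hold whole rows [7], or by using about $m^3$ tokens [8]. Distributing a fast algorithm over $n$ processors, in the manner of Censor-Hillel et al. [9], leaves blocks of $n^{1-2/\omega}$ entries at each processor. Passing this through the simulation of parallel computation in [10] costs at least that much width, and uses additional layers and unrestricted MLPs.

**Our contributions.** We also consider *weighted relation composition*, where the entries are integers in $\{0,\dots,M\}$ and the outputs must round to the entries of the integer product. Let $\omega(x)$ be the exponent of multiplying an $m^x\times m$ matrix by an $m\times m^x$ matrix, and put
$$x^*=\max\{x\in[0,1]:\omega(x)\le2\},\qquad \tau=\frac{1-x^*}{2}.$$

**Main Theorem.** *Fix $\varepsilon>0$. For large $n$, standard-attention Transformers satisfy the following.*

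1. *Two layers of size $n^{1/2-1/\omega+\varepsilon}$ solve binary relation composition and its quotient variant. With $O(\log n)$ bits of precision, size $n^{\tau+\varepsilon}$ suffices.*
2. *Two layers of width $n^{\tau+\varepsilon}$ solve the weighted task, and two layers of width $n^{\tau-\varepsilon}$ do not.*
3. *Solving the weighted task with $L$ layers, $H$ heads of dimension $\kappa$ per layer, and $N$ tokens including padding requires $LHN\kappa^2\ge n^{\omega/2}/11$. Conversely, $\kappa=O(\log n)$ suffices for all $L\ge2$, $H\ge4\log_2n$ and $N>n$ with $LHN\ge n^{\omega/2+\varepsilon}$.*

*The constructions work for every $M$. The lower bounds hold for $M$ sufficiently large in terms of $n$, even with MLPs of $2^n$ parameters.*

This has three consequences.

- **A second layer helps unconditionally.** One layer needs size $\Omega(n^{1/6})$ for the Boolean task. Two layers need only $n^{0.079}$, since $\omega<2.372$ [11]. The recent bound $\omega\le9/4$ [12] lowers this to $n^{1/18+\varepsilon}$.
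- **The lower bounds of [1] for both relation tasks cannot reach two layers without proving $\omega>2$.** This remains true at logarithmic precision, because $\omega=2$ gives $\tau=0$.
- **For the weighted task, there is no other obstacle.** A polynomial lower bound at constant depth is equivalent to $\omega>2$.

**Paper organization.** Section 2 fixes the model. Section 3 proves the lower bounds and Section 4 gives the constructions. Section 5 compares depths and attention mechanisms. Section 6 describes what remains open.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume $n=m^2$ with $m\ge2$.

**Definition 2.1.** A Transformer $T$ on $N$ tokens starts from vectors $x_u=\mathrm{pos}(u,\sigma_u)\in\mathbb R^d$. Here $\sigma_u$ is the symbol at position $u$, and $\mathrm{pos}$ is an arbitrary function. Each of the $L$ layers has $H$ heads. A head applies linear maps to $x_u$ to obtain $q_u,k_u,v_u\in\mathbb R^\kappa$, where $\kappa\le d$, and outputs
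$$o_u=\frac{\sum_{u'}e^{q_u\cdot k_{u'}}\,v_{u'}}{\sum_{u'}e^{q_u\cdot k_{u'}}}.$$
The layer replaces $x_u$ by $\mathcal N\big(x_u+W_O(o_u^{(1)},\dots,o_u^{(H)})\big)$. The map $W_O$ is linear, and $\mathcal N$ is a ReLU network with at most $P$ edges and biases. The last network outputs a number $y_u$. We set
$$\mathrm{size}(T)=\max\{H,d,P\},\qquad \mathrm{width}(T)=\max\{d,H\kappa\}.$$
The *architecture* of $T$ consists of $N,L,H,d,\kappa$ and the graphs of its networks.

The model of [1] is the case $L=1$, $\kappa=d$. Padding a head to dimension $d$ does not change the size.

**Tasks.** The input token $(i,j)\in[m]^2$ receives $A_{ij}$ and $B_{ij}$. The other $N-n$ tokens are blank, and $N=n+1$ unless stated otherwise.

- *Binary relation composition.* The entries are bits, and $y_{ij}>0$ must hold exactly when $(AB)_{ij}>0$.
- *Quotient composition.* The token also receives colors $\mathrm{col}(i),\mathrm{col}(j)\in[m]$. Now $y_{ij}>0$ must hold exactly when $A_{ik}=B_{k'j}=1$ for some $k\ne k'$ of the same color.
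- *Weighted composition*, $\mathrm{WComp}[n,M]$. The entries lie in $\{0,\dots,M\}$, and we require $|y_{ij}-(AB)_{ij}|<1/2$. This is the output convention of [1] for function composition.

**Tensors.** We view a tensor as a list of matrices, its *slices*. The tensor $\langle a,b,c\rangle$ multiplies an $a\times b$ matrix by a $b\times c$ matrix, and $\langle r\rangle$ performs $r$ independent scalar multiplications. We write $\mathcal S\le\mathcal T$ if $\mathcal S$ is obtained from $\mathcal T$ by linear maps on the three factors. We write $\mathcal S\trianglelefteq\mathcal T$ if $\mathcal S$ is a limit of such tensors. The rank $\mathrm R(\mathcal T)$ is the least $r$ with $\mathcal T\le\langle r\rangle$. Formally,
$$\omega(x)=\inf\{t:\mathrm R(\langle\lceil m^x\rceil,m,\lceil m^x\rceil\rangle)=O(m^t)\}.$$

This function is the same over $\mathbb R$ and $\mathbb C$. It is continuous, nondecreasing and convex, with $\omega(0)=1$ and $\omega(1)=\omega$ [13, 14]. Splitting matrices into blocks gives $\omega\le\omega(x)+2(1-x)$. Together with convexity, this yields
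$$\frac{\omega-2}{4}\le\tau\le\frac{\omega-2}{2\omega-2}.$$

We use three classical facts about complex tensors.

- **(F1)** If $\langle m,m,m\rangle\trianglelefteq\langle r\rangle$, then $r\ge m^\omega$ (Bini; see [13, Chapters 15 and 20]).
- **(F2)** $\langle\lceil3w^2/4\rceil\rangle\trianglelefteq\langle w,w,w\rangle$ (Strassen; see [13, Chapter 15]).
- **(F3)** A *spectral point* is a nonnegative function $\varphi$ on tensors that is additive under $\oplus$, multiplicative under $\otimes$, monotone under $\trianglelefteq$, and has $\varphi(\langle1\rangle)=1$. For every $\mathcal T$, we have $\max_\varphi\varphi(\mathcal T)=\lim_k\mathrm R(\mathcal T^{\otimes k})^{1/k}$ [15]. For $\mathcal T=\langle a,m,a\rangle$ with $1\le a\le m$, this limit is $m^{\omega(\log_ma)}$.

## 3 Limitations of Multi-Layer Transformers via Hessian Tensors

Strassen [16] used second-order expansions to remove divisions from algorithms for quadratic maps, and Saha et al. [17] extended this to exponentials. Applied gate by gate, that argument gives nothing here, since one head already evaluates more than $m^4$ exponentials. We will show that a head costs only $O(N\kappa^2)$ multiplications at second order. We must also find derivatives in a model whose inputs are discrete and whose encodings are arbitrary.

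Treat $t_u=(A_u,B_u)$, for $u\in[m]^2$, as real variables. For a function $z(t)$, let $\nabla_Az,\nabla_Bz\in\mathbb R^n$ be its two gradients. Let $\nabla^2z$ be the matrix of mixed derivatives $\partial^2z/\partial A_u\partial B_{u'}$.

**Definition 3.1.** Fix an architecture, and choose its weights and the encodings of its blank tokens. Encode each input token by $e_u(t_u)$, where $e_u$ is a $C^2$ map from an open subset of $\mathbb R^2$ to $\mathbb R^d$. Take a point $t$ near which every ReLU argument has constant sign in $\{-,0,+\}$. The tensor with slices $\nabla^2y_u(t)$, $u\in[m]^2$, is a *Hessian tensor* of the architecture.

**Example.** If $y_{ij}=(AB)_{ij}$, the slice $\nabla^2y_{ij}$ has ones exactly at the positions $((i,k),(k,j))$. These slices form $\langle m,m,m\rangle$.

### 3.1 The lower bounds

**Theorem 3.2.** *For every $n$ there is $M(n)$ with the following property. Suppose that $T$ solves $\mathrm{WComp}[n,M]$ for some $M\ge M(n)$, and that $N,L,\mathrm{size}(T)\le2^n$. Then:*

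*(a) $11\,LHN\kappa^2\ge n^{\omega/2}$.*

*(b) If $L=2$ and $w=\mathrm{width}(T)\le m$, then $16N\ge m^{\omega(x)}$ for $x=\log_m\lfloor m/w\rfloor$.*

*Proof.* We first bound the Hessian tensors of an architecture.

**Lemma 3.3.** *Every Hessian tensor $\mathcal H$ satisfies $\mathcal H\le\langle11LHN\kappa^2\rangle$. For two layers of width $w$, it also satisfies*
$$\mathcal H\le\langle11Nw\rangle\oplus\langle w,1,w\rangle^{\oplus N}.$$

*Proof.* For $z=G(z_1,\dots,z_k)$, the chain rule gives
$$\nabla^2z=\sum_c(\partial_cG)\,\nabla^2z_c+\sum_{c,c'}(\partial_c\partial_{c'}G)\,\nabla_Az_c\otimes\nabla_Bz_{c'}.$$
We use two special cases, always at the fixed point $t$.

*Quotient rule.* The matrix $\nabla^2(\nu/Z)$ is a linear combination of $\nabla^2\nu$ and $\nabla^2Z$, plus a matrix of rank at most $2$. Indeed, $\nu/Z$ is linear in $\nu$, so every other term contains $\nabla_AZ$ or $\nabla_BZ$.

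*Attention rule.* Let $z=\sum_{u'}G_{u'}(\xi,\zeta_{u'})$, where $\xi$ is a tuple of $a$ functions and each $\zeta_{u'}$ is a tuple of functions. Up to a matrix of rank at most $2a$, the matrix $\nabla^2z$ is a linear combination of:

- the mixed Hessians of the entries of $\xi$ and of the $\zeta_{u'}$;
- the matrices $\nabla_A\zeta_{u',c}\otimes\nabla_B\zeta_{u',c'}$, with the same $u'$ in both factors.

To see this, note that no summand involves two different tuples $\zeta_{u'}$. All terms with left factor $\nabla_A\xi_c$ combine into one matrix of rank at most one. So do the remaining terms with right factor $\nabla_B\xi_c$.

**Any depth.** We maintain a list of rank-one matrices whose span contains the mixed Hessians of all coordinates of all tokens. Initially, the $n$ diagonal matrix units suffice. Linear maps add nothing to the list. Neither do MLPs, which act as affine maps near $t$.

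For a head and a token $u$, apply the attention rule to the $\kappa$ numerators and the denominator, with $\xi=q_u$ and $\zeta_{u'}=(k_{u'},v_{u'})$. This adds $2\kappa(\kappa+1)$ matrices for $u$. The matrices $\nabla_A\zeta_{u',c}\otimes\nabla_B\zeta_{u',c'}$ are shared by all queries, and there are $4\kappa^2$ of them for each $u'$. The divisions add $2\kappa$ more for $u$.

A head therefore adds at most $10N\kappa^2$ matrices. The final list has at most $n+10LHN\kappa^2$ members and spans all slices of $\mathcal H$. This proves the first claim.

**Two layers.** In the first layer, a numerator or denominator at token $u$ is a sum of functions of $(t_u,t_{u'})$. Its mixed Hessian is supported on the diagonal, row $u$ and column $u$. If $u$ is blank, it is diagonal. Let $x_u$ now denote the output of the first layer. By the quotient rule, all $\nabla^2x_{u,c}$ lie in the span of
$$n+NH\big(2(\kappa+1)+2\kappa\big)\le7Nw$$
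rank-one matrices.

The last MLP acts affinely near $t$ and has a scalar output. Hence
$$y_u=(\text{an affine function of }x_u)+\sum_{h=1}^H\nu_h/Z_h,$$
where each scalar $\nu_h$ and $Z_h$ has the form $\sum_{u'}G_{u'}(x_u,x_{u'})$. By the quotient rule, the mixed Hessian of $\sum_h\nu_h/Z_h$ at $t$ equals $\nabla^2z$ plus a matrix of rank at most $2H$. Here $z$ is a linear combination of the $\nu_h$ and $Z_h$ with constant coefficients.

The function $z$ has the same form, so we apply the attention rule just once, with $\xi=x_u$ and $\zeta_{u'}=x_{u'}$. All slices of $\mathcal H$ then lie in the span of $7Nw+n(2H+2d)\le11Nw$ rank-one matrices and the $N$ families
$$\{\nabla_Ax_{u',c}\otimes\nabla_Bx_{u',c'}:c,c'\in[d]\}.$$
Each family is the list of slices of a tensor that is $\le\langle w,1,w\rangle$. ∎

Next, we pass from discrete inputs to derivatives.

**Lemma 3.4.** *Suppose that an architecture solves $\mathrm{WComp}[n,M]$ for every $M$, with weights and encodings that may depend on $M$. Then $\langle m,m,m\rangle$ is a limit of scalar multiples of its Hessian tensors.*

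*Proof.* Here *definable* means first-order definable in the real field with exponentiation. A *definable family* is given by one formula with varying real parameters. This structure is o-minimal [18], which has the following standard consequences [19].

- In a definable family of subsets of $\mathbb R$, every member is a union of boundedly many intervals, counting points as intervals.
- One can choose a point from each nonempty member of a definable family by a definable function.
- Outside a null set, a definable set is open, and a definable function is locally $C^2$ and has locally constant sign.

We also use the following theorem of Chernikov and Starchenko [20, Section 4, Corollary 4.6], specialized to uniform measures on finite sets.

> For a definable family of $n$-ary relations $E_\theta$, there are $\delta>0$ and definable families $\mathcal C_1,\dots,\mathcal C_n$ with this property. Whenever nonempty finite sets $G_u$ satisfy $\prod_uG_u\subseteq E_\theta$, there are $C_u\in\mathcal C_u$ with $\prod_uC_u\subseteq E_\theta$ and $|C_u\cap G_u|\ge\delta|G_u|$.

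**Step 1: extending the encodings.** Let $\theta$ consist of the weights, the blank encodings and $M$. Let $\Phi(t)$ be the product of the two matrices described by $t$. Define $E_\theta$ as the set of tuples $((t_u,e_u))_u$ with $t_u\in[0,1]^2$, $e_u\in\mathbb R^d$ and
$$\|y(e_1,\dots,e_n;\theta)-M^2\Phi(t)\|_\infty\le1/2.$$
This is a definable family. A solution for $M$ gives $\prod_uG_u\subseteq E_{\theta_M}$, where
$$G_u=\{(\sigma/M,\mathrm{pos}(u,\sigma)):\sigma\in\{0,\dots,M\}^2\}.$$

Take the sets $C_u$ from the theorem, and let $D_u\subseteq[0,1]^2$ be their projections. Choose $e_u\colon D_u\to\mathbb R^d$ definably, uniformly in the parameters, with graph inside $C_u$. On $D=\prod_uD_u$, put
$$g_M(t)=M^{-2}\,y\big((e_u(t_u))_u;\theta_M\big)-\Phi(t),$$
and put $g_M=0$ on the rest of $[0,1]^{2n}$. The functions $g_M$ belong to one definable family, and $\|g_M\|_\infty\le M^{-2}$.

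**Step 2: the domain is large.** Every axis-parallel line meets $D_u$ in at most $c$ intervals, with $c$ independent of $M$. For such a subset of $[0,1]$, its length and $1/M$ times its number of grid points differ by at most $c/M$. The set $D_u$ contains at least $\delta(M+1)^2$ grid points. Applying the estimate in each coordinate shows that its area is at least $\delta-3c/M$. Thus $\mathrm{vol}(D)\ge(\delta/2)^n$ for large $M$.

**Step 3: derivatives converge.** Let $f_M$ be scalar functions on the cube, taken from one definable family and tending to $0$ in measure. Let $\partial f_M$ be a fixed partial derivative, set to $0$ where it does not exist. These derivatives again belong to one definable family.

For $\alpha,\eta>0$, consider the two sets $\{|f_M|\le\alpha,\ \pm\partial f_M>\eta\}$. Each line in the direction of differentiation meets each set in at most $c'$ intervals, with $c'$ independent of $M,\alpha,\eta$. By the mean value theorem, each interval has length at most $2\alpha/\eta$. Therefore
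$$\mathrm{vol}\{|\partial f_M|>\eta\}\le\mathrm{vol}\{|f_M|>\alpha\}+4c'\alpha/\eta.$$
Letting $M\to\infty$ and then $\alpha\to0$ shows that $\partial f_M\to0$ in measure.

Applying this twice gives $\nabla^2g_M\to0$ in measure. By Step 2, we can choose points $t^M\in D$ with $\nabla^2g_M(t^M)\to0$ while avoiding any null set. In particular, we can take $t^M$ interior to $D$ and satisfying the conditions of Definition 3.1. Then $M^{-2}\nabla^2y(t^M)\to\nabla^2\Phi=\langle m,m,m\rangle$. ∎

We now finish the proof of the theorem. Only finitely many architectures satisfy $N,L,\mathrm{size}\le2^n$. An architecture that fails for some $M$ fails for all larger $M$. Hence there is $M(n)$ such that success for one $M\ge M(n)$ implies success for all $M$.

The two lemmas give $\langle m,m,m\rangle\trianglelefteq\langle11LHN\kappa^2\rangle$, and (a) follows from (F1).

For (b), let $\varphi$ be a spectral point. We have $\langle w,w,w\rangle=\langle w,1,w\rangle\otimes\langle1,w,1\rangle$ and $\varphi(\langle1,w,1\rangle)\le w$. Thus (F2) gives $\varphi(\langle w,1,w\rangle)\ge3w/4$. With $a=\lfloor m/w\rfloor$, the two lemmas yield
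$$\varphi(\langle a,m,a\rangle)\,\varphi(\langle w,1,w\rangle)\le\varphi(\langle m,m,m\rangle)\le11Nw+N\varphi(\langle w,1,w\rangle)\le16N\varphi(\langle w,1,w\rangle).$$
So $\varphi(\langle a,m,a\rangle)\le16N$ for every $\varphi$, and (F3) proves (b). ∎

**Remark 3.5.** Suppose that $N=n+1$ and $w\le n^{\tau-\varepsilon}$. For large $n$, the number $x$ in (b) is at least $x^*+\varepsilon$. Then (b) gives $m^{\omega(x^*+\varepsilon)}\le16(m^2+1)$, which is impossible because $\omega(x^*+\varepsilon)>2$. This completes the lower bounds in the Main Theorem.

## 4 Fast Matrix Multiplication in Two Layers

A fast multiplication algorithm recurses to depth $\Theta(\log n)$ and relies on cancellation, whereas attention weights are positive. Polynomial interpolation deals with both difficulties, much as in Ben-Or's depth-three formula for symmetric polynomials (see [21]). For a word $r$, let $\hat r$ be the concatenation of the one-hot codes of its letters.

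**Lemma 4.1.** *Let $U$ be a real matrix with entries of absolute value at most $C-1$, and let $\ell\ge1$. There are numbers $\gamma_0,\dots,\gamma_\ell$ and functions $S^U_t(r,x)$, bilinear in $\hat r$ and $\hat x$, such that*
$$U^{\otimes\ell}(r,x)=\sum_{t=0}^\ell\gamma_t\,e^{S^U_t(r,x)},\qquad|\gamma_t|\le11^\ell,\qquad0\le S^U_t\le\ell\ln(3C).$$

*Proof.* The function $\lambda\mapsto\prod_{c=1}^\ell(U(r_c,x_c)+\lambda)$ is a polynomial of degree $\ell$. We recover its value at $0$ from its values at $\lambda_t=C(1+t/\ell)$. Thus we take
$$S^U_t(r,x)=\sum_c\ln\big(U(r_c,x_c)+\lambda_t\big),\qquad\gamma_t=\prod_{t'\ne t}\frac{\ell+t'}{t'-t}.$$
The arguments of the logarithms lie in $[1,3C]$. Moreover, $|\gamma_t|\le(2\ell)^\ell/(t!(\ell-t)!)\le(4e)^\ell$. ∎

We remove the softmax normalization with a *sink* token, a familiar device (compare the denormalization in [17]). Suppose the sink has score $\Lambda$ and value $0$, and the other tokens have scores $s_u$ and values $v_u$. Put $F=\sum_ue^{s_u}v_u$ and $Z=\sum_ue^{s_u}$. The output $o$ of the head satisfies
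$$e^\Lambda o=\frac{F}{1+Ze^{-\Lambda}},\qquad\text{so}\qquad\|e^\Lambda o-F\|\le e^{-\Lambda}Z\|F\|.\tag{1}$$

### 4.1 The general construction

Fix constants $p,p',R\ge2$ such that $\langle p,p',p\rangle$ has real rank at most $R$. Let $s\ge1$ and $1\le\ell=O(\log n)$.

A *product instance* consists of a $p^\ell s\times p'^\ell$ matrix $X$ and a $p'^\ell\times p^\ell s$ matrix $Y$, presented as follows. Each input token contributes one number to an entry of $X$, contributes one number to an entry of $Y$, and requests one entry of $XY$. These numbers and entries are fixed functions of the token's position and symbol. Every entry of $X$ and $Y$ is the sum of the contributions to it. Contributions have absolute value at most $K$, where $K\ge1$.

**Theorem 4.2.** *Let $N>n$, and let $g$ be an integer with $\lfloor L/2\rfloor\,g\,(N-1)\ge R^{\ell+1}$. There is an $L$-layer Transformer with*
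$$H=4(\ell+1)g,\qquad\kappa=O(s+\ell),\qquad d,P=O(gs+\ell)$$
*that answers all requests with error at most $1/8$. If $L=2$ and $N,g,s,K$ are polynomial in $n$, then $O(\log n)$ bits of precision suffice.*

*Proof.* Split $X$ into $s$ matrices $X^y$ with $p^\ell$ rows each, and $Y$ into $s$ matrices $Y^z$ with $p^\ell$ columns each. Let $U,V,W$ be the coefficient matrices of a decomposition of $\langle p,p',p\rangle$ into $R$ products. Its $\ell$-th Kronecker power gives
$$(X^yY^z)_{ij}=\sum_{r\in[R]^\ell}W^{\otimes\ell}(r,ij)\,a_r[y]\,b_r[z],\tag{2}$$
where $a_r,b_r\in\mathbb R^s$ are defined by
$$a_r[y]=\sum_{i,k}U^{\otimes\ell}(r,ik)\,X^y_{ik},\qquad b_r[z]=\sum_{k,j}V^{\otimes\ell}(r,kj)\,Y^z_{kj}.$$
Here an index pair such as $ik$ is read as a word of $\ell$ pairs of digits.

**Workers.** Let $\ell'\le\ell$ be maximal with $R^{\ell'}\le N-1$. Write $r=(\beta,\rho)$ with $\rho\in[R]^{\ell'}$, and call $\beta$ a *batch*. One blank token is the sink. Each $\rho$ is assigned its own *worker* among the other tokens. There are at most $\lfloor L/2\rfloor g$ batches, so it suffices to process $g$ batches in each pair of layers.

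The encoding of a token contains a constant $1$, a sink flag, a worker flag and $\hat\rho$. For a contribution $\xi$ to $X^y_{ik}$, it contains $\widehat{ik}$ and $\xi\mathbf e_y\in\mathbb R^s$, and similarly for $Y$. For a request $(X^yY^z)_{ij}$, it contains $\widehat{ij}$, $\mathbf e_y$ and $\mathbf e_z$. Fields that do not apply are zero. There are also $2gs$ registers and one accumulator, all initially zero.

**First layer of a pair.** Use one head for each current batch $\beta$ and each $t\in\{0,\dots,\ell\}$. Worker $\rho$ gives score $S^U_t(r,ik)$ to a token contributing $\xi$ to $X^y_{ik}$, and that token has value $\xi\mathbf e_y$. The sink gets score $\Lambda$, and all blank tokens have value zero. These scores are inner products of dimension $O(\ell)$, because $\hat\beta$ is fixed for the head.

The map $W_O$ multiplies the output by $\gamma_te^\Lambda$ and sums over $t$. By (1) and Lemma 4.1, the result at worker $\rho$ tends to $a_r$ as $\Lambda\to\infty$. It is stored in the registers. Another $\ell+1$ heads per batch produce $b_r$.

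The MLP clears the registers of the sink and changes nothing else. To do so, it maps a register $a$ to
$$\mathrm{ReLU}(a-\Gamma f)-\mathrm{ReLU}(-a-\Gamma f),$$
where $f$ is the sink flag and $\Gamma$ bounds the absolute values of all registers.

**Second layer of a pair.** Use one head for each current $\beta$, each $t$, and each $(\delta,\delta')\in\{0,1\}^2$. For a small $\eta>0$, a token requesting $(X^yY^z)_{ij}$ gives worker $\rho$ the score
$$S^W_t(r,ij)+\eta\,(\delta\,\mathbf e_y\cdot a_r+\delta'\,\mathbf e_z\cdot b_r).$$
This is an inner product of dimension $O(s+\ell)$. In the keys, $\hat\beta$ is multiplied by the worker flag, so the sink flag can give the sink a score of exactly $\Lambda$. The value of a token is its worker flag.

The map $W_O$ multiplies the output by $(-1)^{\delta+\delta'}\gamma_te^\Lambda\eta^{-2}$ and adds it to the accumulator. As $\Lambda\to\infty$, the total for one batch tends to
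$$\sum_\rho W^{\otimes\ell}(r,ij)\,\frac{e^{\eta a_r[y]}-1}{\eta}\cdot\frac{e^{\eta b_r[z]}-1}{\eta}.$$
As $\eta\to0$, this tends to the batch's share of (2). The MLP then clears all registers. The last MLP outputs the accumulator.

**Errors.** By Lemma 4.1 and (1), we can take $\Gamma=(NK)^{O(1)}$ to bound all registers, as well as $N$, $R^\ell$, $\sum_t|\gamma_t|$ and $(3C)^\ell$. For $\eta\le1/\Gamma$, estimate (1) and Taylor's theorem bound the total error by
$$\Gamma^{O(1)}\big(\eta+\eta^{-2}e^{-\Lambda}\big).$$
We can therefore choose $1/\eta$ and $e^\Lambda$ polynomial in $\Gamma$.

Under the last hypothesis of the theorem, all weights and intermediate values are polynomially bounded, and all scores are $O(\log n)$. Each of the constantly many stages then has a polynomial Lipschitz constant, so rounding to $O(\log n)$ bits suffices. ∎

**Remark 4.3.** The construction also works with no blank token, that is, with $N=n$. Let token 1 be the sink, and store its contributions in separate coordinates. The unused half of the heads in the first layer collects those contributions, with token 2 as its sink.

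### 4.2 Applications to the three tasks

#### 4.2.1 Weighted composition

**Theorem 4.4.** *Fix $\varepsilon>0$. For large $n$ and every $M$, the task $\mathrm{WComp}[n,M]$ can be solved:*

*(a) by two layers of size and width at most $n^{\tau+\varepsilon}$;*

*(b) with size $O(H)$ and $\kappa=O(\log n)$, for all $L\ge2$, $H\ge4\log_2n$ and $N>n$ such that $LHN\ge n^{\omega/2+\varepsilon}$.*

*Proof.* Let $X$ and $Y$ be $A$ and $B$, padded with zeros.

For (a), choose a large constant $p'$ and let $p=\lceil p'^{\,x^*}\rceil$, so that we may take $R\le p'^{\,2+\varepsilon}$. Put $\ell=\lceil\log_{p'}m\rceil$ and $s=\lceil m^{1-x^*}\rceil$. Then $p^\ell s\ge m$ and $R^{\ell+1}=O(m^{2+\varepsilon})$. Theorem 4.2 applies with $L=2$ and $g=O(m^\varepsilon)$. Both size and width are $O(g\ell(s+\ell))\le n^{\tau+\varepsilon}$.

For (b), choose $p=p'$ with $R\le p^{\omega+\varepsilon}$. Put $s=1$, $\ell=\lceil\log_pm\rceil$ and $g=\lfloor H/(4\ell+4)\rfloor\ge1$. We have $R^{\ell+1}=O(m^{\omega+\varepsilon})$, whereas
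$$\lfloor L/2\rfloor\,g\,(N-1)\ge\frac{LHN}{48(\ell+1)}\ge\frac{m^{\omega+2\varepsilon}}{48(\ell+1)}.$$
So Theorem 4.2 applies again. ∎

#### 4.2.2 Binary and quotient composition

For Boolean inputs, long arithmetic gives a further saving through Kronecker substitution.

**Theorem 4.5.** *Fix $\varepsilon>0$. For large $n$, binary relation composition and quotient composition are solved by two layers of size $n^{1/2-1/\omega+\varepsilon}$. They are also solved by two layers of size $n^{\tau+\varepsilon}$ with $O(\log n)$ bits of precision.*

*Proof.* For a coloring $\chi\colon[m]\to[m]$, let
$$Q^\chi_{ij}=\#\{(k,k'):A_{ik}=B_{k'j}=1,\ \chi(k)=\chi(k')\}.$$
The two tasks ask for the signs of $Q^{\mathrm{id}}_{ij}-\frac12$ and $Q^{\mathrm{col}}_{ij}-Q^{\mathrm{id}}_{ij}-\frac12$, respectively. Two copies of a construction can run in parallel, so it suffices to compute $Q^\chi$ with error at most $1/8$.

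**Logarithmic precision.** Token $(i,k)$ contributes $A_{ik}$ to $X_{i,\chi(k)}$, and token $(k,j)$ contributes $B_{kj}$ to $Y_{\chi(k),j}$. Then $XY=Q^\chi$. Use the parameters of Theorem 4.4(a), with $K=1$.

**Long arithmetic.** Put $s=\lceil m^{1-2/\omega}\rceil$, and write $\chi(k)-1=s\chi_1(k)+\chi_2(k)$ with $0\le\chi_2(k)<s$. Let $\Delta$ be the least power of two exceeding $m^2$. Token $(i,k)$ contributes $A_{ik}\Delta^{\chi_2(k)}$ to $X_{i,\chi_1(k)+1}$. Token $(k,j)$ contributes $B_{kj}\Delta^{s-1-\chi_2(k)}$ to $Y_{\chi_1(k)+1,j}$. Thus
$$(XY)_{ij}=\sum_{\chi_1(k)=\chi_1(k')}A_{ik}B_{k'j}\,\Delta^{s-1+\chi_2(k)-\chi_2(k')}.$$
There are fewer than $\Delta$ summands, so no carries occur in base $\Delta$. The digit at position $s-1$ is $Q^\chi_{ij}$.

Choose $p=p'$ with $R\le p^{\omega+\varepsilon}$, and put $\ell=\lceil\log_p(m/s)\rceil$. The matrices fit the format of Theorem 4.2, and
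$$R^{\ell+1}=O\big((m/s)^{\omega+\varepsilon}\big)=O(m^{2+\varepsilon}).$$
Hence two layers with $g=O(m^\varepsilon)$ compute $(XY)_{ij}$ within $1/8$.

The last MLP reads the digit by standard bit extraction [22]. If $z$ is within $1/8$ of an integer in $[0,2^{J+1})$, the bit of that integer at position $J$ equals
$$\mathrm{ReLU}\big(2(z-2^J)+\tfrac32\big)-\mathrm{ReLU}\big(2(z-2^J)+\tfrac12\big).$$
Subtract $2^J$ times this bit and repeat. This recovers all bits exactly, using $O(s\log m)$ parameters. The total size is $O(m^\varepsilon s\log m)\le n^{1/2-1/\omega+\varepsilon}$. ∎

Theorems 3.2, 4.4 and 4.5, together with Remark 3.5, prove the Main Theorem.

## 5 Disentangling Depths and Attention Mechanisms

To compare one layer with two, we make the exponent in the argument of [1] explicit.

**Theorem 5.1.** *A one-layer standard-attention Transformer for binary relation composition has size $\Omega(n^{1/6})$. Two layers of size $n^{0.079}$ suffice for large $n$.*

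*Proof.* The upper bound follows from Theorem 4.5 and $\omega<2.372$.

For the lower bound, follow [1] and set all entries to zero except $A_{1k}$ and $B_{k1}$ for $k\ge2$. Token $(1,1)$ then decides whether two subsets of an $(m-1)$-element set intersect. The choices of $B$ shatter the $m-1$ singleton choices of $A$.

Head $h$ outputs $(\alpha_h+\beta_h)/(\lambda_h+\mu_h)$, where $(\alpha,\lambda)$ depends only on $A$ and $(\beta,\mu)$ only on $B$. Regard $(\beta,\mu)$ as $k\le H(d+1)$ real parameters. Enumerate the activation patterns of the MLP and clear the positive denominators. The decision becomes a Boolean combination of $S=2^{O(P)}$ polynomial inequalities of degree at most $H$. Such a class has VC dimension $O(k\log(2HS))$ [23, Theorem 2.2]. Therefore
$$m-1=O\big(Hd(P+\log H)\big)=O(\mathrm{size}(T)^3).\qquad∎$$

**Theorem 5.2.** *For all $n$ and $M$, one constant-size layer of triangular or Strassen attention on the $n$ input tokens solves $\mathrm{WComp}[n,M]$. For standard attention, the following are equivalent:*

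1. *$\omega=2$.*
2. *Two layers of size $n^{o(1)}$ solve the task for every $M$.*
3. *Transformers with $n^{o(1)}$ layers, size $n^{o(1)}$ and $n^{1+o(1)}$ tokens solve the task for $M=M(n)$.*

*Proof.* Triangular attention at token $(i,j)$, with zero scores and values $A_{ik}B_{kj}$, returns $(AB)_{ij}/m$.

For Strassen attention, we adapt the scores of [1]. Token $(i,j)$ gives the pair of tokens $(i',k),(k',j')$ the score
$$-\Lambda\big[(i-i')^2+(k-k')^2+(j'-j)^2\big]$$
and the value $A_{i'k}B_{k'j'}$. The score is a sum of three pairwise inner products of constant dimension, as Strassen attention requires. As $\Lambda\to\infty$, the output tends to $(AB)_{ij}/m$. In both cases the MLP multiplies by $m$.

If $\omega=2$, then $\tau=0$, and Theorem 4.4(a) gives statement 2 when $\varepsilon$ tends to zero slowly enough. Statement 2 implies statement 3. Statement 3 and Theorem 3.2(a) give $n^{\omega/2}\le n^{1+o(1)}$, so $\omega=2$. ∎

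More precisely, Theorems 3.2(a) and 4.4(b) show that, with $n+1$ tokens and size $n^{o(1)}$, replacing this single Strassen layer takes $n^{\omega/2-1\pm o(1)}$ standard layers.

## 6 Future directions and limitations

Our multi-layer lower bounds concern the weighted task, and the proof gives no explicit bound on $M(n)$. For the Boolean task, we showed that a polynomial two-layer lower bound implies $\omega>2$. We have not proved the converse.

The width exponent is determined only for two layers. At larger constant depths, our results place it between $(\omega-2)/4$ and $\tau$.

Finally, the constructions use positional encodings that combine positions with symbols, and they rely on cancellation between heads. We have not studied whether training can find such solutions.

## References

[1] A. Kozachinskiy, F. Urrutia, H. Jimenez, T. Steifer, G. Pizarro, M. Fuentes, F. Meza, C. B. Calderon, C. Rojas. Strassen attention, split VC dimension and compositionality in Transformers. arXiv:2501.19215, 2025.

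[2] L. Bergen, T. O'Donnell, D. Bahdanau. Systematic generalization with edge Transformers. NeurIPS, 2021.

[3] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. NeurIPS, 2023.

[4] B. Peng, S. Narayanan, C. Papadimitriou. On limitations of the Transformer architecture. COLM, 2024.

[5] L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. FOCS, 2025.

[6] G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay. VC dimension and expressivity of real-valued Transformers. arXiv:2609.31999, 2026.

[7] G. Yehudai, C. Sanford, M. Bechler-Speicher, O. Fischer, R. Gilad-Bachrach, A. Globerson. Depth-width tradeoffs for Transformers on graph tasks. NeurIPS, 2025.

[8] W. Merrill, A. Sabharwal. A little depth goes a long way: the expressive power of log-depth Transformers. arXiv:2503.03961, 2025.

[9] K. Censor-Hillel, P. Kaski, J. Korhonen, C. Lenzen, A. Paz, J. Suomela. Algebraic methods in the congested clique. PODC, 2015.

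[10] C. Sanford et al. Understanding Transformer reasoning capabilities via graph algorithms. arXiv:2405.18512, 2024.

[11] R. Duan, H. Wu, R. Zhou. Faster matrix multiplication via asymmetric hashing. FOCS, 2023.

[12] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[13] P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[14] G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science* 23, 1983.

[15] V. Strassen. The asymptotic spectrum of tensors. *J. Reine Angew. Math.* 384, 1988.

[16] V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.* 264, 1973.

[17] B. Saha, Y. Xu, C. Ye, H. Yu. On the computational hardness of Transformers. arXiv:2603.11332, 2026.

[18] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

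[19] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[20] A. Chernikov, S. Starchenko. Regularity lemma for distal structures. *J. Eur. Math. Soc.* 20, 2018. arXiv:1507.01482.

[21] N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity* 6, 1997.

[22] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[23] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
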